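# Fixed-point iterations with Toeplitz and near-Toeplitz matrices: maximum-norm stability without diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a Toeplitz matrix indexed by $\mathbb Z^d$, with exponentially decaying diagonals and spectral norm one. We determine exactly when the iterates of $u\mapsto Sf(u)$ are uniformly Lipschitz in the maximum norm for all entrywise nonexpansive complex maps $f$. The points where the symbol has maximal modulus must share one drift and one real diffusion form, and the set of these points must be invariant along the null space of that form. Equivalently, $S$ is a contraction in an absolute norm equivalent to the maximum norm. Among constant-coefficient one-step schemes, dissipative schemes of every order for diffusion have this property, while no scheme of order two or more for advection has it, except an exact shift. We also treat near-Toeplitz matrices on finite subsets of $\mathbb Z^d$ whose Toeplitz part is a real, symmetric, banded, elliptic approximation of a second-order operator. The boundary correction is bounded and local, and either it is nonnegative, or the matrix is coercive and the set has a thick complement. These matrices generate contractions in a fixed absolute norm, and the infinity norms of their inverses are at most a constant divided by the smallest eigenvalue of the symmetric part.

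## 1. Introduction

A difference approximation of $-\Delta u=f(u)$, such as the Fisher or the Gelfand–Bratu problem, has the form $Au=h^2f(u)$, where $A$ is Toeplitz away from the boundary. With $S=h^2A^{-1}$, the simplest solver is

$$u^{n+1}=Sf(u^n).\tag{1.1}$$

The same recursion describes a linear time step combined with a reaction, a cut-off or an obstacle. If $f$ acts entrywise with Lipschitz constant $L_c$, any two orbits satisfy

$$u^n-\widetilde u^{\,n}=L_c^n\,SD_n\cdots SD_1\,(u^0-\widetilde u^{\,0}),\tag{1.2}$$

where the $D_j$ are *diagonal contractions*, that is, diagonal matrices with entries of modulus at most one.

Kurmanbek, Erlangga and Amanbek [10] estimate (1.2) one factor at a time. They bound $\|A^{-1}\|_\infty$ for tridiagonal near-Toeplitz matrices with a weakly diagonally dominant Toeplitz part, and obtain the rate $L_c\|S\|_\infty$. This can lose a factor exponential in $n$. In one of their experiments the predicted rate is $1.04$ and the observed rate is $0.84$. The underlying question is when the whole product in (1.2) obeys the spectral rate $L_c\|S\|_2$ in the maximum norm, up to a constant.

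Powers of a single Toeplitz matrix have been studied extensively in this norm [3, 4, 9, 14, 17], and perturbation arguments cover $D_j=I+O(1/n)$ [16]. They do not cover multipliers that change by order one between neighbouring entries or consecutive steps. The usual way to handle those is to require nonnegative coefficients, which leads to order barriers [1, 8]. For stationary problems, see [2] on inverses of second-order near-Toeplitz matrices and [12] on finite elements without sign conditions.

We work with complex sequences on $\mathbb Z^d$ and with

$$(Su)(x)=\sum_k s_ku(x+k),\qquad \sigma(\xi)=\sum_ks_ke^{ik\cdot\xi},\qquad |s_k|\le Ce^{-c|k|}.\tag{1.3}$$

This class contains the banded Toeplitz matrices on $\mathbb Z^d$ and their bounded inverses. We normalize by $\max|\sigma|=1$ and call

$$Z=\{\xi\in\mathbb T^d:|\sigma(\xi)|=1\}$$

the set of *peaks*. At each peak,

$$\sigma(\xi+\eta)=\sigma(\xi)\exp\big(iv_\xi\cdot\eta-Q_\xi(\eta)+O(|\eta|^3)\big),\tag{1.4}$$

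with a drift $v_\xi\in\mathbb R^d$ and a complex quadratic form $Q_\xi$ whose real part is nonnegative. Our main result is that the products $SD_n\cdots SD_1$ are uniformly bounded in the maximum norm if and only if there are a vector $v$ and a real quadratic form $Q\ge0$ such that

$$v_\xi=v\ \text{ and }\ Q_\xi=Q\ \text{ for all }\xi\in Z,\qquad Z+\ker Q=Z.\tag{1.5}$$

This is a nonlinear counterpart of Thomée's theorem [17]. That theorem states, for $d=1$, that the powers $S^n$ are bounded in the maximum norm in exactly two situations. Either $S$ is a multiple of a shift, or at every peak the first nonlinear term of the exponent in (1.4) is $-q\eta^{2j}$ with $\operatorname{Re}q>0$. Thomée's condition treats each peak separately, whereas (1.5) couples them. To our knowledge the boundedness of these products is new even for the fourth-order five-point heat scheme.

Section 2 collects the tools. Section 3 proves the characterization, and Section 4 treats near-Toeplitz matrices and their inverses. Section 5 gives examples, including the Fisher experiment of [10].

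## 2. Preliminary results

The letters $C,c$ denote positive constants that may change from line to line. We write $e_\xi(x)=e^{i\xi\cdot x}$, so that $Se_\xi=\sigma(\xi)e_\xi$, and $\|u\|_\rho^2=\sum_x\rho(x)|u(x)|^2$.

An *entrywise map* has the form $f(u)(x)=f_x(u(x))$, where the $f_x:\mathbb C\to\mathbb C$ have a common Lipschitz constant $L_c$ and $\sup_x|f_x(0)|<\infty$. A norm $N$ is *absolute* if $|u|\le|w|$ implies $N(u)\le N(w)$.

The passage from (b) to (c) below is the construction of Rota and Strang [15]. See [7] for absolute norms and finite matrices.

**Lemma 2.1 (Renorming).** *The following are equivalent.*

*(a) There is a constant $C$ such that, for every entrywise map, any two bounded orbit segments of (1.1) satisfy $\|u^n-\widetilde u^{\,n}\|_\infty\le CL_c^n\|u^0-\widetilde u^{\,0}\|_\infty$.*

*(b) The norms $\|SD_n\cdots SD_1\|_\infty$ are bounded over all $n$ and all diagonal contractions.*

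*(c) There is an absolute norm $N$, equivalent to $\|\cdot\|_\infty$, with $N(Su)\le N(u)$.*

*In that case $N$ can be chosen so that $N(u)\le\liminf N(u_n)$ whenever $u_n\to u$ boundedly and pointwise.*

*Proof.* Given (b), let $N(u)$ be the supremum of $\|SD_n\cdots SD_1u\|_\infty$, including the empty product. This norm satisfies (c). It is a supremum of moduli of functionals with summable coefficients, which gives the last assertion. By (1.2), (c) implies (a).

Assume (a), and fix $D_1,\dots,D_n$ and $\xi\in Z$. Put $u^j=(\sigma(\xi)/2)^je_\xi$. For $0\le j<n$, define

$$f_x(z)=\tfrac12u^j(x)+D_{j+1}(x)\big(z-u^j(x)\big)\qquad\text{if }|z-u^j(x)|\le2^{-n-4}.$$

The centres of these discs are at least $2^{-n}$ apart, so $f_x$ is 1-Lipschitz on their union. Extend it to $\mathbb C$ by Kirszbraun's theorem. Then $u^0,\dots,u^n$ is an orbit segment, and a sufficiently small perturbation $w$ of $u^0$ changes $u^n$ by $SD_n\cdots SD_1w$. This gives (b). ∎

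**Lemma 2.2 (Sums of squares).** *Let $a\ge0$ be smooth on $\mathbb T^d$, with a finite zero set $Z$ on which its Hessian is positive definite. Then $a=\sum_jp_j^2$ for finitely many smooth real functions $p_j$, with the following two properties.*

*(i) A smooth function vanishing on $Z$ equals $\sum m_jp_j$ with smooth $m_j$.*

*(ii) A smooth function vanishing on $Z$ together with its gradient equals $\sum m_{ij}p_ip_j$ with smooth $m_{ij}$.*

*All these functions have uniformly bounded derivatives of each order when the data run through a compact smooth family with the same $Z$.*

*Proof.* In a small ball about $\xi\in Z$, Taylor's formula gives $a(\xi+\eta)=\eta^TB(\eta)\eta$ with $B$ smooth and positive definite. Put $y=B(\eta)^{1/2}\eta$. Choose smooth real cut-offs with $\chi_*^2+\sum_{\xi\in Z}\chi_\xi^2=1$, where $\chi_\xi$ is supported in that ball and equals one near $\xi$. Take for the $p_j$ the functions $\chi_\xi y_i$ and $\chi_*\sqrt a$.

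For (i) and (ii), split the given function with the partition of unity. In each ball apply Taylor's formula and substitute $\eta=B^{-1/2}y$. On the support of $\chi_*$, divide by $\sqrt a$ or by $a$. The same balls and cut-offs serve a whole compact family. ∎

Given a constant $K$, we call a bounded positive function $\rho\in C^3(\mathbb R^d)$ an *$\varepsilon$-weight* if

$$|\partial^\beta\rho(x+z)|\le K\varepsilon^{|\beta|}(1+|z|)^K\rho(x)\qquad(x,z\in\mathbb R^d,\ |\beta|\le3).\tag{2.1}$$

Weighting an energy by a backward heat kernel is a classical device for parabolic equations. We need a version with heavier tails and a strict differential inequality.

**Lemma 2.3 (Supersolution).** *Let $Q$ be real and positive definite. There are $K$ and functions $g_t$, $t\ge1$, such that $g_t$ is a $t^{-2/5}$-weight,*

$$g_t(x)\le Ct^{-d/2}(1+|x|^2/t)^{-d-2},\tag{2.2}$$

*and, for all large $t$,*

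$$\partial_tg_t-Q(\partial)g_t\ge ct^{-11/10}g_t,\qquad g_{t+1}-g_t-Q(\partial)g_t\ge ct^{-11/10}g_t.\tag{2.3}$$

*Proof.* A linear change of variables only alters the constants, so take $Q(\partial)=\Delta$. Let

$$G(y)=e^{-|y|^2/4},\qquad W(y)=(1+|y|^2)^{-d-2},$$

and for any profile $F$ write $F_t(x)=t^{-d/2}F(x/\sqrt t)$. Then

$$(\partial_t-\Delta)(t^{-1/10}W_t)=t^{-11/10}V_t,\qquad V=-\Big(\frac1{10}+\frac d2\Big)W-\frac12\,y\cdot\nabla W-\Delta W.$$

At infinity $V/W\to d/2+19/10>1$. Hence $V+RG/10\ge W$ everywhere for some large $R$. Set

$$g_t=R(2-t^{-1/10})G_t+t^{-1/10}W_t.$$

Since $G_t$ solves the heat equation, $(\partial_t-\Delta)g_t\ge t^{-11/10}W_t$. Moreover,

$$t^{-1/10}W_t\le g_t\le CW_t,\qquad|\partial^\beta g_t|\le Ct^{-|\beta|/2}W_t,\qquad|\partial_t^2g_t|\le Ct^{-2}W_t.$$

These bounds give (2.2) and, by Taylor's formula in $t$, both inequalities in (2.3). Together with $W_t(x+z)\le C(1+|z|)^{2d+4}W_t(x)$, they give (2.1) for $|\beta|\ge1$. The case $\beta=0$ follows by integrating the gradient along a segment. ∎

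For a nonnegative stencil, the next estimate follows from Jensen's inequality. We show that it holds for all coefficients satisfying (1.5) with $Q>0$. It is in the spirit of the sharp Gårding inequality [11], but we need the exact second-order term.

**Lemma 2.4 (Weighted energy).** *Suppose that (1.5) holds with $Q$ positive definite, and fix $K$. For all sufficiently small $\varepsilon$, every $\varepsilon$-weight $\rho$ and every $u\in\ell^2$,*

$$\|Su\|_\rho^2\le\sum_x\big(\rho+Q(\partial)\rho+C\varepsilon^3\rho\big)(x-v)\,|u(x)|^2.\tag{2.4}$$

*The constants are uniform over a compact smooth family of such symbols with the same $Z,v,Q$.*

*Proof.* Near a peak, $1-|\sigma|^2=2Q(\eta)+O(|\eta|^3)$. Thus $Z$ is finite, and Lemma 2.2 gives $1-|\sigma|^2=\sum p_j^2$. Let $P_j$ be the Toeplitz matrix with symbol $p_j$, and put $X^2=\sum\|P_ju\|_\rho^2$. By (2.1), the norm of a shift in $\|\cdot\|_\rho$ grows at most polynomially with its length. Every Toeplitz matrix with a smooth symbol is therefore bounded in this norm, uniformly in $\rho$.

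The column vector $\mathbf s(\xi)=(\sigma,p_1,p_2,\dots)^T=\sum_k\mathbf s_ke^{ik\cdot\xi}$ has length one, and

$$\|Su\|_\rho^2+X^2=\sum_x\overline{u(x)}\sum_{k,l}\mathbf s_l^*\mathbf s_k\,\rho(x-l)\,u(x+k-l).$$

Expand $\rho(x-l)$ about $x-v$. By (2.1) and the rapid decay of $\mathbf s_k$,

$$\|Su\|_\rho^2+X^2=\sum_{|\beta|\le2}\frac1{\beta!}\sum_x\partial^\beta\rho(x-v)\,\overline{u(x)}\,(B_\beta u)(x)+O(\varepsilon^3)\|u\|_\rho^2.\tag{2.5}$$

Here $B_\beta$ is the Toeplitz matrix with symbol

$$b_\beta=\big((i\partial)^\beta\widetilde{\mathbf s}\big)^*\,\widetilde{\mathbf s},\qquad\widetilde{\mathbf s}(\xi)=e^{-iv\cdot\xi}\mathbf s(\xi).$$

In particular $b_0=1$. Let $\widetilde\sigma=e^{-iv\cdot\xi}\sigma$.

*Terms with $|\beta|=1$.* The function $b_\beta$ is real because $|\widetilde{\mathbf s}|=1$. Taking real parts component by component gives, near a peak,

$$b_\beta=-|\sigma|^2\,\partial^\beta\arg\widetilde\sigma+v^\beta\sum_jp_j^2.$$

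Since $v_\xi=v$ and $Q$ is real, $\arg\widetilde\sigma$ is constant up to $O(|\eta|^3)$. So $b_\beta$ vanishes on $Z$ with its gradient. By Lemma 2.2, $B_\beta=\sum P_iM_{ij}P_j$, where the $M_{ij}$ have smooth symbols.

Put $\omega=\partial^\beta\rho(\cdot-v)$. By (2.1),

$$|\omega|\le C\varepsilon\rho,\qquad|\omega(x+k)-\omega(x)|\le C\varepsilon^2(1+|k|)^{K+1}\rho(x).$$

Hence $\|\rho^{-1}P_i(\omega u)\|_\rho\le C\varepsilon X+C\varepsilon^2\|u\|_\rho$. Since $P_i$ is self-adjoint on $\ell^2$, the corresponding term of (2.5) satisfies

$$\Big|\sum_{i,j}\sum_x\overline{P_i(\omega u)}\;M_{ij}P_ju\Big|\le C\varepsilon X^2+C\varepsilon^2X\|u\|_\rho.$$

*Terms with $|\beta|=2$.* The $p_j$ vanish on $Z$, so there $b_\beta=-\overline{\partial^\beta\widetilde\sigma}\,\widetilde\sigma=\partial^\beta Q$. This value is the same at every peak. Lemma 2.2 gives $B_\beta=(\partial^\beta Q)I+\sum M_jP_j$. These terms therefore add up to

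$$\sum_x(Q(\partial)\rho)(x-v)\,|u(x)|^2+O(\varepsilon^2)X\|u\|_\rho.$$

Finally, $\varepsilon^2X\|u\|_\rho\le\varepsilon X^2+\varepsilon^3\|u\|_\rho^2$. For small $\varepsilon$, the term $X^2$ on the left of (2.5) absorbs $C\varepsilon X^2$. As $\rho(x)\le C\rho(x-v)$, we obtain (2.4). ∎

## 3. The Toeplitz case

We state the result first. Sufficiency is then proved in two subcases, followed by necessity.

**Theorem 3.1 (Characterization).** *Let $S$ be as in (1.3), with $\max|\sigma|=1$, acting on complex sequences. Properties (a), (b) and (c) of Lemma 2.1 hold if and only if (1.5) holds.*

### 3.1. The subcase $Q>0$

Assume (1.5) with $Q$ positive definite, and put $\rho_j(x)=g_{t_0+j}(x-jv)$. With $\varepsilon=t^{-2/5}$, the error $\varepsilon^3=t^{-6/5}$ in (2.4) is of smaller order than the gain $t^{-11/10}$ in (2.3). For large $t_0$ we therefore have

$$\|Su\|_{\rho_j}\le\|u\|_{\rho_{j+1}}\qquad(j\ge0).\tag{3.1}$$

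Diagonal contractions do not increase these norms. For $M=SD_n\cdots SD_1$ and $u\in\ell^2$, it follows that

$$\rho_0(0)\,|(Mu)(0)|^2\le\|Mu\|_{\rho_0}^2\le\|u\|_{\rho_n}^2.$$

By duality,

$$\sum_x\frac{|M_{0x}|^2}{\rho_n(x)}\le\frac1{\rho_0(0)}.\tag{3.2}$$

By (2.2), $\sum_x\rho_n(x)\le C$. The Cauchy–Schwarz inequality gives $\sum_x|M_{0x}|\le C$. Translating the $D_j$ gives the same bound for every row, which proves (b).

### 3.2. The subcase of singular $Q$

Assume (1.5) with $\ker Q\ne\{0\}$. The closure of the image of $\ker Q$ in $\mathbb T^d$ is a subtorus $H$, and $Z+H=Z$ because $Z$ is closed. Thus $Q$ vanishes on every direction tangent to $H$. Consequently $\ker Q$ is the tangent space of $H$ and is a rational subspace.

After a change of basis of $\mathbb Z^d$, we may write $\xi=(\xi',\xi'')\in\mathbb T^{d'}\times\mathbb T^{d''}$ so that $Q$ is a positive definite form in $\eta'$ alone and $Z=Z'\times\mathbb T^{d''}$. The set $Z'$ is finite.

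On $Z$ we have $\nabla_{\xi''}\sigma=iv''\sigma$. Therefore

$$\sigma(\xi',\xi'')=\sigma(\xi',0)e^{iv''\cdot\xi''}\qquad(\xi'\in Z'),$$

and $v''$ is an integer vector. Multiplying $S$ by a shift does not affect (b), so we may assume $v''=0$. If $d'=0$, then $S$ is a unimodular multiple of the identity and we are done.

Let $d'\ge1$. At each point of $Z'$, the quadratic Taylor polynomial of $\sigma(\cdot,\xi'')$ is independent of $\xi''$. By analytic continuation, this remains true at $\xi''+i\kappa$ for small $\kappa\in\mathbb R^{d''}$. Hence

$$|\sigma(\xi',\xi''+i\kappa)-\sigma(\xi',\xi'')|\le C|\kappa|\operatorname{dist}(\xi',Z')^3,\qquad1-|\sigma(\xi',\xi'')|\ge c\operatorname{dist}(\xi',Z')^2.$$

For $\kappa$ in a small closed cube $[-\kappa_0,\kappa_0]^{d''}$, the functions $\sigma(\cdot,\xi''+i\kappa)$ thus form a compact family of symbols on $\mathbb T^{d'}$. They all have maximal modulus one, peak set $Z'$, drift $v'$ and form $Q$. So (3.1) holds for all of them with the same weights $\rho_j(x')$.

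The matrix $S_\kappa=e^{\kappa\cdot x''}Se^{-\kappa\cdot x''}$ has symbol $\sigma(\xi',\xi''+i\kappa)$. By Parseval's identity in $x''$, it satisfies (3.1) on $\mathbb Z^d$ with the weights $\rho_j(x')$. The conjugation leaves the $D_j$ unchanged, so (3.2) becomes

$$\sum_x\frac{|M_{0x}|^2e^{-2\kappa\cdot x''}}{\rho_n(x')}\le C.$$

Summing over the vertices of the cube, we may replace the exponential by $e^{2\kappa_0|x''|}$. Since $\sum_x\rho_n(x')e^{-2\kappa_0|x''|}\le C$, the Cauchy–Schwarz inequality again gives (b).

### 3.3. Necessity

Let $N$ be the norm of Lemma 2.1, with the semicontinuity stated there. We test it on slowly modulated plane waves.

Take a trigonometric polynomial $\chi(t)=\sum_mc_me^{imt}$, vectors $\eta_n\to0$ and real numbers $\theta_n$. Put $\chi_n(x)=\chi(\eta_n\cdot x-\theta_n)$. Then

$$S^n(\chi_ne_\xi)=\sum_mc_me^{-im\theta_n}\sigma(\xi+m\eta_n)^n\,e_{\xi+m\eta_n}.$$

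If $\xi\notin Z$, this tends to zero uniformly. Let $F\subset Z$ be finite, and suppose that the limits

$$\mu_m(\xi)=\lim_{n\to\infty}e^{-im\theta_n}\Big(\frac{\sigma(\xi+m\eta_n)}{\sigma(\xi)}\Big)^n$$

exist on $F$. By Dirichlet's approximation theorem, there is a sequence $n\to\infty$ along which $\sigma(\xi)^n\to1$ for all $\xi\in F$. Along it, boundedly and pointwise,

$$S^n(\chi_ne_\xi)\longrightarrow\Big(\sum_mc_m\mu_m(\xi)\Big)e_\xi\qquad(\xi\in F).\tag{3.3}$$

**Step 1: a single peak.** Fix $\xi\in Z$ and $\eta\in\mathbb R^d$. The function

$$\varphi(t)=\log\frac{\sigma(\xi+t\eta)}{\sigma(\xi)}-itv_\xi\cdot\eta$$

is analytic near zero. If it vanishes identically, then $Q_\xi(\eta)=0$, and the whole line $\xi+\mathbb R\eta$ lies in $Z$ by analyticity.

Otherwise $\varphi(t)=qt^j+O(t^{j+1})$ with $q\ne0$ and $j\ge2$. For $\tau>0$, choose $\eta_n=\tau n^{-1/j}\eta$ and $\theta_n=nv_\xi\cdot\eta_n$. Then $\mu_m=\exp(q\tau^jm^j)$. Since $N(S^n(\chi_ne_\xi))\le\sup|\chi|\,N(e_\xi)$, semicontinuity and (3.3) give

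$$\Big|\sum_mc_m\mu_m\Big|\le\sup|\chi|.$$

As $\mu_0=1$, there is a probability measure $\nu$ on the circle with $\mu_m=\int e^{imt}d\nu$. Therefore

$$|\mu_2-2\mu_1+1|\le\int|e^{it}-1|^2\,d\nu=2-2\operatorname{Re}\mu_1.$$

Dividing by $\tau^j$ and letting $\tau\to0$ yields $(2^j-2)|q|\le-2\operatorname{Re}q$. Thus $j=2$ and $q$ is real and negative.

It follows that $Q_\xi$ is real and nonnegative, and that $\xi+\ker Q_\xi\subset Z$.

**Step 2: two peaks in a finite chain.** Let $\xi_1\ne\xi_2$ be peaks and $\zeta=\xi_2-\xi_1$. Let $F$ be the set of points reachable from $\xi_1$ by steps $\pm\zeta$ without leaving $Z$. In this step we assume that $F$ is finite. The argument uses Hermitian operators on a normed space, in the sense of Lumer [13].

Take $\chi=\cos$ or $\chi=\sin$, and sequences $\eta_n,\theta_n$ for which the $\mu_m$ exist on $F$. On $Y=\operatorname{span}\{e_\xi:\xi\in F\}$, define

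$$Je_\xi=\sum_\pm\mathbf 1_F(\xi\pm\zeta)\,e_{\xi\pm\zeta},\qquad\Lambda e_\xi=\Big(\sum_mc_m\mu_m(\xi)\Big)e_\xi.$$

The function $\phi=e_\zeta+e_{-\zeta}$ is real, so $|1+it\chi_n\phi|\le1+2t^2$ for real $t$. For $u\in Y$, each frequency of $\phi u$ lies in $F$ or outside $Z$. Apply $S^n$ to $(1+it\chi_n\phi)u$ and pass to the limit. This gives

$$N(u+itHu)\le(1+2t^2)N(u)\tag{3.4}$$

with $H=\Lambda J$. Replacing $\phi$ or $\chi$ by the constant one gives (3.4) with $H=\Lambda$ or $H=J$, respectively.

For each of these three operators, $e^{itH}=\lim_k(I+itH/k)^k$ is a contraction for all real $t$, and hence an isometry. The isometry group of the finite-dimensional space $(Y,N)$ is compact. Averaging over it produces an invariant inner product, in which $\Lambda$, $J$ and $\Lambda J$ are all self-adjoint. Thus

$$\Lambda J=(\Lambda J)^*=J\Lambda.$$

The matrix $J$ has a nonzero entry between any two consecutive points of $F$. So the diagonal of $\Lambda$ is constant. Using both choices of $\chi$, we conclude that $\mu_1$ is constant on $F$.

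First take $\eta_n=\eta/n$ and $\theta_n=0$, so that $\mu_m(\xi)=e^{imv_\xi\cdot\eta}$. As $\eta$ is arbitrary, $v_\xi$ has a common value $v$ on $F$. Next take $\eta_n=\eta/\sqrt n$ and $\theta_n=nv\cdot\eta_n$, so that $\mu_m(\xi)=e^{-m^2Q_\xi(\eta)}$. Hence $Q_\xi$ is also constant on $F$.

**Step 3: infinite chains.** If $F$ is infinite, then $Z$ contains a half-infinite progression from $\xi_1$ with step $\zeta$ or $-\zeta$. Its closure is $\xi_1+\mathcal G$, where $\mathcal G=\overline{\mathbb Z\zeta}$ is a closed subgroup of $\mathbb T^d$. Elements of finite order are dense in $\mathcal G$. For each such element $\zeta'\ne0$, Step 2 applies to $\xi_1$ and $\xi_1+\zeta'$. Since $v_\xi$ and $Q_\xi$ are continuous on $Z$, they are constant on $\xi_1+\mathcal G$, which contains $\xi_2$.

The three steps give (1.5) and complete the proof of Theorem 3.1. ∎

### 3.4. Order of accuracy

**Corollary 3.2.** *Let $S$ be as in Theorem 3.1.*

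*(i) (Diffusion.) Suppose that $|\sigma(\xi)|<1$ for $\xi\ne0$, and that $\sigma(\eta)=\exp(-Q(\eta)+O(|\eta|^3))$ with $Q$ real and positive definite. For any entrywise maps $f_n$ with $L_c\le1$, two solutions of $u^{n+1}=Sf_n(u^n)$ satisfy*

$$\|u^n-\widetilde u^{\,n}\|_\infty\le C\|u^0-\widetilde u^{\,0}\|_\infty,$$

*where $C$ depends only on $S$.*

*(ii) (Advection.) Suppose that $S$ is real, that $\sigma(\eta)=\exp(iv\cdot\eta+O(|\eta|^3))$, and that $S$ is not a shift. Then (a) fails, even for real data and real entrywise maps.*

*Proof.* Part (i) follows from Theorem 3.1 and (1.2).

For (ii), suppose that (a) holds in the real setting. With $\xi=0$, the proof of Lemma 2.1 works over the reals. So does Step 1, since the bound for real $\chi$ already yields the measure $\nu$. As $Q_0=0$, the function $\varphi$ must vanish identically for every $\eta$. Hence $\sigma(\eta)=e^{iv\cdot\eta}$ and $S$ is a shift. ∎

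Part (i) covers dissipative one-step schemes of any order for $u_t=Q(\partial)u$ at a fixed mesh ratio. The maps $f_n$ may be flows of arbitrarily stiff dissipative reactions, cut-offs, projections onto obstacles, or restrictions to moving domains. Part (ii) shows that Godunov's barrier [8] persists when contractivity is weakened to nonlinear stability with an arbitrary constant.

## 4. The near-Toeplitz case

Let $(Lu)(x)=\sum_{|k|\le r}\ell_ku(x+k)$, with $r\ge1$ and real coefficients $\ell_k=\ell_{-k}$. We assume that its symbol $a$ satisfies

$$a(0)=0,\qquad a(\xi)\ge c|\xi|^2\quad\text{on }[-\pi,\pi]^d.\tag{4.1}$$

The quadratic part $Q(\xi)=-\frac12\sum\ell_k(k\cdot\xi)^2$ of $a$ is then positive definite.

Let $\Omega\subset\mathbb Z^d$ be finite and nonempty, and let $\Gamma$ be the set of its points within distance $r$ of the complement. Consider

$$A=[\ell_{y-x}]_{x,y\in\Omega}+E.\tag{4.2}$$

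Here $E$ is real, $|E_{xy}|\le K_0$, and $E_{xy}=0$ unless $x,y\in\Gamma$ and $|x-y|\le r$. Vectors on $\Omega$ are extended by zero, and $\nabla$ is the vector of forward differences. We assume one of the following.

**(A)** The matrix $E+E^T$ is positive semidefinite. The set $\Omega$ is arbitrary.

**(B)** There are $\gamma,\theta>0$ such that $\langle Au,u\rangle\ge\gamma\|\nabla u\|_2^2$ for real $u$, and every ball of radius $s\ge1$ centred in $\mathbb Z^d\setminus\Omega$ contains at least $\theta s^d$ points of $\mathbb Z^d\setminus\Omega$.

The second requirement in (B) is what we mean by a thick complement. Fine grids of a bounded Lipschitz domain satisfy it uniformly. In this section, constants depend only on $d,L,r,K_0$ and, under (B), on $\gamma,\theta$.

### 4.1. A substitute for diagonal dominance

The inequality $\|e^{-tA}\|_\infty\le1$ holds for all $t\ge0$ exactly when $A$ is weakly diagonally dominant with nonnegative diagonal. After a change of norm, it holds for all the matrices above.

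**Theorem 4.1 (Contractivity).** *There is an absolute norm $N$ on $\ell^\infty(\mathbb Z^d)$, with $\|u\|_\infty\le N(u)\le C\|u\|_\infty$, such that every matrix (4.2) satisfying (A) or (B) has*

$$N(e^{-tA}u)\le N(u)\qquad(t\ge0).$$

*Consequently, for all $\alpha>0$, all $n$ and all diagonal contractions,*

$$\|(A+\alpha I)^{-1}D_n\cdots(A+\alpha I)^{-1}D_1\|_\infty\le C\alpha^{-n}.$$

*Proof.* The weighted estimates below split into real and imaginary parts, so we prove them for real $u$. Put

$$\mathcal E_\rho(u)=-\frac12\sum_{x,k}\ell_k\,\rho(x)\big(u(x+k)-u(x)\big)^2.$$

Call a positive function $\rho$ *$\delta$-slow* if $\rho(x)\le e^{\delta|x-y|}\rho(y)$ on $\mathbb Z^d$. Appendix A shows that, for some $\delta>0$, all $\delta$-slow $\rho$ and all $u$ supported in $\Omega$ satisfy

$$\mathcal E_\rho(u)+\langle Eu,\rho u\rangle\ge0.\tag{4.3}$$

Since $\sum\ell_k=0$, we have $2uLu=L(u^2)-\sum_k\ell_k(u(\cdot+k)-u)^2$. With (4.3), this gives

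$$2\langle Au,\rho u\rangle\ge\sum_x(L\rho)\,u^2.\tag{4.4}$$

Take $g_s$ from Lemma 2.3. Taylor's formula gives $Lg_s=-Q(\partial)g_s+O(s^{-6/5})g_s$. By (2.1) and (2.3), there is $t_0$ such that, for $s\ge t_0$, the function $g_s$ is $\delta$-slow and $\partial_sg_s+Lg_s\ge0$. By (4.4), for each $y\in\mathbb Z^d$ the quantity

$$\sum_xg_{s+t-\tau}(x-y)\,|(e^{-\tau A}u)(x)|^2$$

is nonincreasing in $\tau\in[0,t]$. Hence

$$\|e^{-tA}u\|_{g_s(\cdot-y)}\le\|u\|_{g_{s+t}(\cdot-y)}.\tag{4.5}$$

Define

$$N(u)=g_{t_0}(0)^{-1/2}\sup_{s\ge t_0,\ y\in\mathbb Z^d}\|u\|_{g_s(\cdot-y)}.$$

By (2.2) and (4.5), this norm has the required properties. The last assertion follows from $(A+\alpha I)^{-1}=\int_0^\infty e^{-\alpha t}e^{-tA}dt$. ∎

### 4.2. Bounds for norms of the inverse

**Theorem 4.2 (Upper bound).** *Assume (A) or (B), and let $\lambda>0$ be the smallest eigenvalue of $(A+A^T)/2$. Then*

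$$\|A^{-1}\|_\infty\le C/\lambda,\tag{4.6}$$

*and, for all $n$ and all diagonal contractions,*

$$\|A^{-1}D_n\cdots A^{-1}D_1\|_\infty\le C\big(1+\lambda^{d/2}|\Omega|\big)^{1/2}\lambda^{-n}.\tag{4.7}$$

*Proof.* We combine spatial localization with spectral decay, as in estimates of the torsion function [18]. Let $m_t$ be row $y$ of $e^{-tA}$, and put $s=t_0+t$. By (4.5) and duality,

$$\sum_x\frac{|m_t(x)|^2}{g_s(x-y)}\le C.$$

With (2.2), this gives

$$\|m_t\|_2\le Cs^{-d/4},\qquad\sum_{|x-y|>R\sqrt s}|m_t(x)|\le CR^{-2}\quad(R\ge1).$$

Since $\|e^{-tA}\|_2\le e^{-\lambda t}$, we also have

$$\|m_t\|_2\le e^{-\lambda t/2}\|m_{t/2}\|_2\le Ce^{-\lambda t/2}s^{-d/4}.$$

The Cauchy–Schwarz inequality on $|x-y|\le R\sqrt s$ now yields $\|m_t\|_1\le C(R^{d/2}e^{-\lambda t/2}+R^{-2})$. Taking $R=e^{\lambda t/(2d)}$ gives $\|e^{-tA}\|_\infty\le Ce^{-c\lambda t}$. Integration in $t$ proves (4.6).

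We have now bounded $e^{-tA}$ on $\ell^2$, on $\ell^\infty$, and from $\ell^2$ to $\ell^\infty$. The Riesz–Thorin theorem gives

$$\|e^{-tA}\|_{p\to q}\le Ct^{-\frac d2(\frac1p-\frac1q)}e^{-c\lambda t}\qquad(2\le p\le q\le\infty).$$

Thus $\|A^{-1}\|_{p\to q}\le C\lambda^{-3/4}$ when $1/p-1/q=1/(2d)$.

For $n\ge d$, use $\|u\|_2\le|\Omega|^{1/2}\|u\|_\infty$, estimate the first $n-d$ factors applied to $u$ in $\ell^2$, and use the remaining $d$ factors to pass from $\ell^2$ to $\ell^\infty$. The resulting bound is $C|\Omega|^{1/2}\lambda^{-n+d/4}$. For $n<d$, use (4.6). ∎

For grids of a fixed bounded open set, $|\Omega|=O(h^{-d})$, and a smooth test function gives $\lambda=O(h^2)$. Under (A) or (B), the iteration $u^{n+1}=h^2A^{-1}f(u^n)$ therefore converges whenever $h^2L_c<\lambda$. Its error in the maximum norm is at most $C(h^2L_c/\lambda)^n$ times the initial error, with $C$ independent of the mesh.

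## 5. Examples

**A fourth-order heat scheme.** Let $d=1$, let $L$ have the stencil $\frac1{12}(1,-16,30,-16,1)$, and put $S=I-\tau L$. The scheme is $\ell^2$-stable for $0<\tau\le3/8$. In this range $\|S\|_\infty=1+\tau/3$, so the factor-by-factor estimate grows exponentially.

For $\tau<3/8$, the only peak is $0$ and $Q(\eta)=\tau\eta^2$. All products $SD_n\cdots SD_1$ are therefore uniformly bounded.

At $\tau=3/8$ a second peak appears, with

$$Q_0(\eta)=\tfrac38\eta^2,\qquad Q_\pi(\eta)=\tfrac58\eta^2.$$

The powers of $S$ remain bounded by Thomée's theorem. By Theorem 3.1, the products with complex diagonal contractions do not.

**Modified corners.** Let $T=\operatorname{tridiag}(-1,2,-1)$. The matrix $A=T+T^2/12$ has the same fourth-order stencil, with its two corner entries lowered from $30/12$ to $29/12$. Its interior rows are not diagonally dominant. Since $A\ge T$, condition (B) holds with $\gamma=1$, and Section 4 applies. The tridiagonal matrices of [10] with $b=2$ and corner entry $\widetilde b>1$ satisfy (B) with $\gamma=\min(1,\widetilde b-1)$.

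**The Fisher problem.** Table 1 of [10] uses $T$ of order 50 and the bound $\|T^{-1}\|_\infty\le325.125$. The spectral quantity is

$$1/\lambda=\big(4\sin^2(\pi/102)\big)^{-1}\approx263.62.$$

Rescaling the predicted rates by the ratio of these two numbers reproduces the observed ones.

| Fisher parameter | Predicted in [10] | Observed in [10] | $h^2L_c/\lambda$ |
|---|---|---|---|
| 8 | 0.2601 | 0.2109 | 0.2109 |
| 16 | 0.5202 | 0.4218 | 0.4218 |
| 32 | 1.0404 | 0.8436 | 0.8436 |

For this matrix the spectral rate also follows from the positivity of $T^{-1}$. Theorem 4.2 gives it without positivity and in every dimension.

## 6. Conclusion

For Toeplitz matrices on $\mathbb Z^d$ with exponentially decaying diagonals, condition (1.5) is necessary and sufficient for all complex entrywise fixed-point iterations to obey the spectral rate in the maximum norm, up to a constant. For elliptic near-Toeplitz matrices, hypotheses (A) and (B) give a substitute for weak diagonal dominance and a bound for the inverse.

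The hypotheses of Section 4 are only shown to be sufficient, and the constants are not computed. The comparison of different peaks uses complex multipliers, so we have not characterized stability under real nonlinearities alone when there are several peaks.

## Appendix A. Part of the proof of Theorem 4.1

We prove (4.3). Conjugation by slowly varying weights, used here and in Section 3.2, is a standard tool for heat kernels [5].

Put $\mathcal D_\rho(u)=\sum_x\rho|\nabla u|^2$, and let $\rho$ be $\delta$-slow with $\delta\le1/r$. Decomposing a shift into unit steps gives

$$\sum_x\rho(x)\big(u(x+k)-u(x)\big)^2\le C|k|^2\mathcal D_\rho(u)\qquad(\delta|k|\le2).\tag{A.1}$$

If $u$ is supported in $\Omega$, it follows that $\sum_\Gamma\rho u^2\le C\mathcal D_\rho(u)$. Hence

$$\langle Eu,\rho u\rangle=\langle E\sqrt\rho\,u,\sqrt\rho\,u\rangle+O(\delta)\mathcal D_\rho(u).\tag{A.2}$$

### A.1. The Toeplitz part and case (A)

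We claim that there are $c_1,\delta_1>0$ such that

$$\mathcal E_\rho(u)\ge c_1\mathcal D_\rho(u)\tag{A.3}$$

for all $\delta_1$-slow $\rho$ and all finitely supported real $u$.

Put $z_j(\xi)=e^{i\xi_j}-1$. Decomposing $k$ into unit steps gives $e^{ik\cdot\xi}-1=m_k(\xi)\cdot z(\xi)$, where $m_k$ is a vector of trigonometric polynomials with $m_k(0)=k$. For $F\in\mathbb C^d$, let

$$q_\xi(F)=-\frac12\sum_k\ell_k|m_k(\xi)\cdot F|^2,\qquad k_\xi(F)=\sum_{i<j}|z_iF_j-z_jF_i|^2.$$

Suppose that $F\ne0$ and $k_\xi(F)=0$. If $\xi=0$, then $q_\xi(F)=Q(\operatorname{Re}F)+Q(\operatorname{Im}F)>0$. Otherwise $F=tz(\xi)$ for a scalar $t\ne0$, and $q_\xi(F)=|t|^2a(\xi)>0$. By compactness, as in Finsler's lemma [6], there are $R,c_1>0$ with

$$q_\xi(F)+Rk_\xi(F)\ge2c_1|F|^2\qquad\text{for all }\xi\text{ and }F.$$

Apply this to the Fourier transform of $\sqrt\rho\,\nabla u$ and integrate. Over bounded distances $\sqrt\rho$ changes by a factor $1+O(\delta)$. By Parseval's identity, the first term becomes $\mathcal E_\rho(u)+O(\delta)\mathcal D_\rho(u)$. The second becomes $O(\delta^2)\mathcal D_\rho(u)$, because $\nabla_i\nabla_ju=\nabla_j\nabla_iu$. The right side becomes $2c_1\mathcal D_\rho(u)$. This proves (A.3).

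Under (A), inequalities (A.2) and (A.3) give (4.3) for small $\delta$.

### A.2. Case (B)

Let $s(x)$ be the distance from $x$ to $\mathbb Z^d\setminus\Omega$, and let $1\le t\le1/\delta$. If $s(x)\le t$, then $u(x+k)=0$ for at least $\theta t^d$ vectors $k$ with $|k|\le2t$. Averaging (A.1) over $|k|\le2t$ gives

$$\sum_{s(x)\le t}\rho u^2\le Ct^2\mathcal D_\rho(u).\tag{A.4}$$

Take a large integer $J$ and $\delta\le4^{-J}/r$. Define a cut-off $\zeta$ equal to $1$ where $s(x)\le r$, equal to $0$ where $s(x)\ge2^Jr$, and equal to $1-J^{-1}\log_2(s(x)/r)$ in between. Put $\psi=\zeta\sqrt\rho$. For $|k|\le r$,

$$(\psi u)(x+k)-(\psi u)(x)=\psi(x)\big(u(x+k)-u(x)\big)+\big(\psi(x+k)-\psi(x)\big)u(x+k).$$

The squared $\ell^2$ norm of the last term is at most

$$C\sum_{1\le s(y)\le2^{J+1}r}\rho(y)u(y)^2\Big(\frac1{J^2s(y)^2}+\delta^2\Big)\le\frac CJ\,\mathcal D_\rho(u).$$

Here we applied (A.4) to each of the $O(J)$ dyadic layers.

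Now apply the coercivity in (B) to $\psi u$. The Toeplitz part of $\langle A\psi u,\psi u\rangle$ is $\mathcal E_1(\psi u)$. Since $\zeta=1$ on $\Gamma$, the preceding estimate and (A.2) give

$$\mathcal E_{\rho\zeta^2}(u)+\langle Eu,\rho u\rangle\ge\gamma\,\mathcal D_{\rho\zeta^2}(u)-CJ^{-1/2}\mathcal D_\rho(u).\tag{A.5}$$

The function $\zeta$ changes by $O(1/J)$ between neighbours. So the weight $\rho(1-\zeta^2+J^{-1/2})$ is $O(J^{-1/2})$-slow, and (A.3) applies to it for large $J$. Both forms are linear in the weight, and $|\mathcal E_\rho|\le C\mathcal D_\rho$ by (A.1). Hence

$$\mathcal E_{\rho(1-\zeta^2)}(u)\ge c_1\mathcal D_{\rho(1-\zeta^2)}(u)-CJ^{-1/2}\mathcal D_\rho(u).\tag{A.6}$$

Adding (A.5) and (A.6), we obtain

$$\mathcal E_\rho(u)+\langle Eu,\rho u\rangle\ge\big(\min(\gamma,c_1)-CJ^{-1/2}\big)\mathcal D_\rho(u).$$

The constant $C$ is independent of $J$, so a sufficiently large $J$ gives (4.3). ∎
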